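# Sharp Worst-Case Discount Thresholds for Learning Value-Equivalent Models from Their Own Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is value equivalent to the environment on a set of functions if it reproduces their Bellman updates. When the right set is unknown, an agent can grow it by fitting a value-equivalent model, planning in it, and adding the resulting function. We determine when this loop works in finite MDPs. We assume known rewards in $[0,1]$, exact one-step equivalence for all policies, and an arbitrary choice among the equivalent models.

With one backup per model, the loop is value iteration. With two or more backups and all functions kept, the worst-case error after $t$ rounds is exactly $(2\gamma)^t/(2(1-\gamma))$ for discount $\gamma\le 1/2$. For $\gamma\ge1/2$ the loop can return a worst policy for $(|\mathcal S|-3)/2$ rounds, although $|\mathcal S|$ independent functions determine the whole model. If each model is solved exactly and only the last $k$ functions are kept, the loop always converges if and only if $\gamma<\gamma_k$. We give $\gamma_k$ exactly: $\gamma_1=1/3$, $\gamma_2=\sqrt2-1$, and $\gamma_k\to1/2$. The cycling examples come from a linear program that gives the exact worst case of every scheme built from backups and value-equivalence constraints. Finally, if all functions are kept and each model is solved exactly, choosing the maximum-entropy model restores convergence at every discount, in a number of rounds logarithmic in $|\mathcal S|$.

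## 1 Introduction

A model-based reinforcement learning agent needs its model to be right only about the quantities its planner uses. Grimm, Barreto, Singh and Silver [6] formalized this as the *value equivalence principle*: the model should reproduce the Bellman updates of a chosen set of functions $\mathcal V$. They give two ways to make $\mathcal V$ sufficient for planning. With $|\mathcal S|$ independent functions, only the true model remains (their Proposition 2). With the functions that the planner would visit on the true model, any value-equivalent model can replace it (their Section 4.1 and Proposition 4). The second set is not known in advance, so they suggest that it may emerge while the model is being learned.

We ask how far this guarantee extends when the planner supplies its own functions. If the agent refits after every backup, it performs value iteration, and the model contributes nothing beyond the update it was fitted to. We show that the guarantee does not survive even one additional backup once $\gamma\ge1/2$. An agent that fits all its past functions exactly may then need a number of functions linear in $|\mathcal S|$. In the worst case, this saves at most about a factor of two over identifying the environment. Below $1/2$ we find the exact convergence rate, which does not depend on $|\mathcal S|$.

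We also characterize the worst case of any scheme made of backups and value-equivalence constraints. This gives exact convergence thresholds for two families of agents: those that solve each model and keep $k$ functions, and those that keep one function and plan to a finite depth. All of these results allow any value-equivalent model to be chosen, as the principle does. We close by showing that the choice matters. For the model closest in relative entropy to a reference, with all functions kept and each model solved exactly, the worst-case number of rounds at a fixed $\gamma>1/2$ and a fixed small accuracy is linear in the divergence of the environment from the reference.

## 2 Background

We consider Markov decision processes (MDPs) with finite state and action spaces $\mathcal S,\mathcal A$, rewards $r(s,a)\in[0,1]$, transition kernel $p$, and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$, and let $\|\cdot\|$ be the maximum norm. We call $p(\cdot|s,a)$ a *row* of $p$ and write $pv(s,a)=\sum_{s'}p(s'|s,a)v(s')$. The Bellman optimality operator
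$$
\mathcal Tv(s)=\max_a\,[\,r(s,a)+\gamma\,pv(s,a)\,]
$$
is a monotone $\gamma$-contraction that preserves $[0,H]^{\mathcal S}$. Its fixed point is $v^*$, and $v_\pi$ denotes the true value of a policy $\pi$.

As in Proposition 2 of [6], rewards are known. A *model* is therefore a kernel $\tilde p$, with optimality operator $\tilde{\mathcal T}$. The models that are value equivalent to the environment for all policies and for the functions in $\mathcal V$ form the set
$$
\mathcal M(\mathcal V)=\{\tilde p:\ \tilde pv=pv\text{ for all }v\in\mathcal V\}.
$$
Such a model satisfies $\tilde{\mathcal T}v=\mathcal Tv$ for every $v$ in the span of $\mathcal V$ and the constants.

## 3 Value equivalence on self-generated functions

**Definition 1 (Fit-and-plan loop).** Fix a *memory* $k$ and a *depth* $n$, both in $\{1,2,\dots,\infty\}$. A *run* starts from any $v_0\in[0,H]^{\mathcal S}$. In round $t=1,2,\dots$ it picks any model $p_t$ and computes $v_t$ according to
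$$
p_t\in\mathcal M(\{v_i:\ \max(0,t-k)\le i<t\}),\qquad v_t=\mathcal T_t^{\,n}v_{t-1},
$$
where $\mathcal T_t$ is the operator of $p_t$. The policy $\pi_t$ takes maximizing actions in the last backup. For $n=\infty$, $v_t$ and $\pi_t$ are the optimal value function and an optimal policy of $p_t$.

There is no sampling or optimization error in this loop, so any failure comes from the freedom that value equivalence leaves. The two guarantees of [6] take the following form. All proofs are in Appendix A.

**Property 1.** *If $n=1$, then $v_t=\mathcal T^tv_0$. If $k=n=\infty$, then $v_t=v^*$ and $\pi_t$ is optimal for all $t\ge|\mathcal S|$.*

### 3.1 Keeping every function

When $k=\infty$, the sets of feasible models are nested. For small discounts this forces fast convergence.

**Proposition 1.** *For $k=\infty$ and any depth, every run satisfies*
$$
\|v_t-v^*\|\le \tfrac12(2\gamma)^tH\qquad(t\ge1).
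$$
*If $\gamma\le1/2$ and $n\ge2$, then for every $t$ equality holds for some run in a deterministic one-action MDP with $2t+4$ states.*

The bound stops decreasing at $\gamma=1/2$, and so does the worst-case error.

**Proposition 2.** *Let $\gamma\ge1/2$ and $N\ge1$. There is a deterministic two-action MDP with $2N+3$ states that has, for every memory $k$ and every depth $n\ge2$, a run with*
$$
\|v^*-v_{\pi_t}\|=\gamma H\quad(1\le t\le N),\qquad \|v_t-v^*\|\ge H/2\quad(t<N).
$$
*Its rewards do not depend on the action, and the models $p_1,\dots,p_N$ have at most two successors per row.*

A loss of $\gamma H$ is the largest possible when rewards do not depend on the action. The count $|\mathcal S|$ in Property 1 is thus asymptotically within a factor of two of the truth. The failure also survives perturbation of the environment.

**Remark 1.** For $\gamma>1/2$ and $k=n=\infty$, every MDP whose rewards and transitions are close enough to those in Proposition 2 has a run in which $\pi_1,\dots,\pi_N$ are all suboptimal.

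### 3.2 The worst case of an arbitrary scheme

To treat agents that forget, we first solve a more general problem.

**Definition 2 (Scheme).** A *scheme* has a finite set $I$ of function labels and a finite set $J$ of model labels. Each $m\in J$ has a fitting set $W_m\subseteq I$. Each label $i$ in a nonempty set $I'\subseteq I$ has a model $m(i)\in J$ and an input $u(i)\in I$. A *realization* in an MDP consists of functions $f_i\in[0,H]^{\mathcal S}$ and models $p_m$ with
$$
p_m\in\mathcal M(\{f_j:j\in W_m\})\quad(m\in J),\qquad f_i=\mathcal T_{m(i)}f_{u(i)}\quad(i\in I').
$$

Dependencies may be circular. Taking $u(i)=i$ makes $f_i$ the optimal value function of a model, and taking also $W_{m(i)}=I$ makes it $v^*$. Any finite number of rounds of Definition 1, together with $v^*$, is therefore a scheme.

For a pseudometric $d$ on $I$ and $i,i'\in I'$, set $\rho_d(i,i')=d(u(i),u(i'))$ if $m(i)=m(i')$. Otherwise set
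$$
\rho_d(i,i')=\min_{j\in W_{m(i)},\ j'\in W_{m(i')}}\big[\,d(u(i),j)+d(j,j')+d(j',u(i'))\,\big],
$$
where an empty minimum is infinite. Call $d$ *admissible* if $d\le H$ and
$$
d(i,i')\le\gamma\min\{H,\rho_d(i,i')\}\qquad\text{for all }i,i'\in I'.
$$

**Proposition 3.** *A scheme has a realization in some finite MDP with $\|f_i-f_j\|=d(i,j)$ for all $i,j\in I$ if and only if $d$ is an admissible pseudometric. One action suffices.*

Admissibility is a finite list of linear inequalities in $d$. Hence the largest possible error of a scheme, over all finite MDPs and all choices of value-equivalent models, is the value of a linear program. Its size is polynomial in $|I|$ and does not involve the number of states.

### 3.3 Keeping only recent functions

With finite memory the loop can fail forever in a fixed MDP. Let $\gamma_k$ be the root in $(0,1/2)$ of
$$
(1-2x)\left(1-x^{\lfloor (k+1)/2\rfloor}-x^{\lceil (k+1)/2\rceil}\right)=x^{k+1}.\tag{1}
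$$
The root is unique, because on $[0,1/2]$ the left side decreases from $1$ to $0$ and the right side increases from $0$.

**Proposition 4.** *Let $k<\infty$ and $n=\infty$.*

*(a) If $\gamma<\gamma_k$, every run satisfies $\|v_t-v^*\|\le2H(\gamma/\gamma_k)^{\lfloor(t-1)/k\rfloor}$ for $t\ge1$.*

*(b) If $\gamma\ge\gamma_k$, some finite two-action MDP has a run of period $2k$ in which $\|v_t-v_{t+k}\|=\gamma H$ for all $t$ and every $\pi_t$ is suboptimal.*

| Memory $k$ | 1 | 2 | 3 | 4 | $k\to\infty$ |
|---|---|---|---|---|---|
| $\gamma_k$ | $1/3$ | $\sqrt2-1$ | $\approx0.461$ | $\approx0.481$ | $1/2-(1+o(1))\,2^{-k-2}$ |

Section 6 of [6] singles out the case in which $\mathcal V$ is one function that changes over time. For that case we can also give the threshold at every finite depth.

**Proposition 5.** *Let $k=1$ and $2\le n<\infty$, and put $R_n(\gamma)=2(\gamma+\dots+\gamma^{n-1})+\gamma^n$. If $R_n(\gamma)<1$, every run satisfies $\|v_t-v^*\|\le H^2R_n(\gamma)^t$. If $R_n(\gamma)\ge1$, some finite one-action MDP has a run of period two with $\|v_t-v_{t+1}\|=\gamma H$.*

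Going from one backup per model to two therefore shrinks the range of safe discounts from $(0,1)$ to $(0,\sqrt2-1)$.

## 4 Choosing among value-equivalent models

For a fixed $\mathcal V$, all members of $\mathcal M(\mathcal V)$ make the same updates on $\mathcal V$. They stop being interchangeable when the chosen model determines the next function. We now fix one natural way to choose.

Take a reference kernel $\hat p$ with
$$
\Lambda=\max_{s,a}\mathrm{KL}\big(p(\cdot|s,a)\,\|\,\hat p(\cdot|s,a)\big)<\infty .
$$
The *relative-entropy rule*, used in [12], selects each row of $p_t$ to minimize its divergence from the corresponding row of $\hat p$, subject to value equivalence. A uniform reference gives the maximum-entropy model, and then $\Lambda\le\log|\mathcal S|$.

**Proposition 6.** *Use the relative-entropy rule with $n=\infty$.*

*(a) For $k=\infty$ and every $\gamma\in(0,1)$, with $L=\lceil2H^4\Lambda\rceil+1$,*
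$$
\|v_t-v^*\|\le H\left(1-\frac1{2H}\right)^{\lfloor(t-1)/(L+1)\rfloor}\qquad(t\ge1).
$$

*(b) For $\gamma>1/2$ and every memory $k$, the MDP of Proposition 2 has an initial function and a reference with*
$$
\Lambda=\log2+N\log\frac{\gamma}{2\gamma-1}
$$
*for which the run satisfies the two displayed conclusions of Proposition 2.*

By part (a), the maximum-entropy rule reaches error $\varepsilon\le H/2$ with $O(H^5\log|\mathcal S|\log(H/\varepsilon))$ functions when $|\mathcal S|\ge2$. By part (b), the linear dependence on $\Lambda$ cannot be improved. Part (b) also shows that the failure in Proposition 2 can arise from one strictly convex criterion fixed before the run. We do not claim that the power of $H$ is optimal.

## 5 Related work

Value-aware model learning [5] fits a model to the expectations of a class of functions. Its iterative version [4] refits after every backup, which corresponds to $k=n=1$. Voelcker et al. [15] observed that value-aware models can become unreliable when the value function changes. Proper and approximate value equivalence [7, 8] extend [6] to multi-step operators and inexact fits for given sets of policies and functions. Letcher et al. [9] study when a given collection of value functions identifies the kernel.

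The closest work is the algorithm MoCoVI of Rakhsha et al. [12]. With exact constraints, it is the loop with $n=\infty$, finite memory and the relative-entropy rule. Its convergence factor depends on the error of the reference and on how well past iterates approximate $v^*$. Proposition 6(a) uses unbounded memory and needs only $\Lambda<\infty$.

Operator splitting value iteration [11] corrects the reward of an approximate model and has convergence factor $\gamma H$ times the largest $\ell_1$ error of a row. Bounding that error by $2$ gives the condition $\gamma<1/3$. The convergence halves of our results for $k=1$ are essentially this calculation. We know of no earlier matching lower bounds, thresholds for larger memory, or exact worst-case characterization.

Obtaining exact worst cases from an interpolation theorem is the idea behind performance estimation in optimization [3, 14]. Bravo and Cominetti [1] realize recursive distance bounds by nonexpansive maps in the maximum norm. Proposition 3 applies these ideas to several Markov kernels tied together by value equivalence, using McShane's extension formula [10]. Proposition 6(a) uses a standard relative-entropy potential based on [2].

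## 6 Conclusion

When an agent generates its own functions and may use any value-equivalent model, planning beyond the fitted backup has a guarantee independent of $|\mathcal S|$ only if $\gamma<1/2$. We found the exact threshold for unbounded memory, for unbounded depth, and for memory one. When memory and depth are both finite and at least two, Proposition 3 gives the worst case after any number of rounds, but we have no closed form for the threshold.

These are worst-case statements about exact one-step equivalence. They do not imply failure for methods such as MuZero [13], which impose multi-step constraints. They do show that a guarantee independent of $|\mathcal S|$ at practical discounts must rely on more than one-step equivalence on the past iterates $v_t$.

## A Appendix

### A.1 Proofs

**Proof of Property 1.** The first claim follows from $\mathcal T_tv_{t-1}=\mathcal Tv_{t-1}$.

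For the second, the span of $1,v_0,\dots,v_{t-1}$ can grow at most $|\mathcal S|-1$ times. So for some $t\le|\mathcal S|$ it contains $v_t$. Then $\mathcal Tv_t=\mathcal T_tv_t=v_t$, and $v_t=v^*$. Every model from round $t$ onward agrees with $p$ on $v^*$, and therefore has the true optimal values and action values. ∎

We will use two lemmas.

**Lemma 1.** *Let $p',p''$ be models with operators $\mathcal T',\mathcal T''$. Then $\|\mathcal T'f-\mathcal T''f'\|\le\gamma\|p'f-p''f'\|$. If $p'\in\mathcal M(\{g\})$ and $p''\in\mathcal M(\{g'\})$, then*
$$
\|\mathcal T'f-\mathcal T''f'\|\le\gamma\big(\|f-g\|+\|g-g'\|+\|g'-f'\|\big).
$$

*Proof.* The rewards agree and the maximum over actions is nonexpansive, which gives the first claim. For the second, write $p'f-p''f'=p'(f-g)+p(g-g')+p''(g'-f')$. ∎

Consider a run with $k=\infty$, and let $\mathcal M_t=\mathcal M(\{v_0,\dots,v_t\})$, so that $p_{t+1}\in\mathcal M_t$. Let $F_t$ be the smallest closed set of functions that contains $v_t$ and is preserved by the operator of every model in $\mathcal M_t$. For distributions on $\mathcal S$, write $\mu\sim_t\nu$ if $\mu v_i=\nu v_i$ for all $i\le t$. Define
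$$
D_t=\sup\{\mu f-\nu f':\ \mu\sim_t\nu,\ f,f'\in F_t\}.
$$

**Lemma 2.** *For $t\ge1$ we have $v^*\in F_t\subseteq F_{t-1}$, $D_t\le D_{t-1}\le H$, and*
$$
\|f-v_t\|\le\gamma D_{t-1}\qquad\text{for all }f\in F_t.
$$

*Proof.* Since $p\in\mathcal M_t$, the set $F_t$ contains $\lim_j\mathcal T^jv_t=v^*$. We can write $v_t=\mathcal T_tg$ with $g\in F_{t-1}$: take $g=\mathcal T_t^{n-1}v_{t-1}$, or $g=v_t=\lim_j\mathcal T_t^jv_{t-1}$ if $n=\infty$. Thus $v_t\in F_{t-1}$. As $\mathcal M_t\subseteq\mathcal M_{t-1}$, it follows that $F_t\subseteq F_{t-1}\subseteq[0,H]^{\mathcal S}$, and so $D_t\le D_{t-1}\le H$.

Let $\tilde p\in\mathcal M_t$ and $f\in F_{t-1}$. Corresponding rows of $\tilde p$ and $p_t$ are related by $\sim_{t-1}$, so Lemma 1 gives $\|\tilde{\mathcal T}f-\mathcal T_tg\|\le\gamma D_{t-1}$. Hence the closed set $\{f\in F_{t-1}:\|f-v_t\|\le\gamma D_{t-1}\}$ is preserved by every such $\tilde{\mathcal T}$. It contains $v_t$, so it contains $F_t$. ∎

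**Proof of Propositions 1 and 2.**

*Upper bound.* If $\mu\sim_t\nu$ and $f,f'\in F_t$, Lemma 2 gives
$$
\mu f-\nu f'=\mu(f-v_t)+\nu(v_t-f')\le2\gamma D_{t-1}.
$$
So $D_t\le(2\gamma)^tH$, and $\|v_t-v^*\|\le\gamma D_{t-1}\le\frac12(2\gamma)^tH$.

*The environment.* Subtract $1/2$ from all rewards and $H/2$ from all functions. This commutes with backups and preserves value equivalence.

There are two states $j^+,j^-$ at each *level* $j=0,\dots,N$. The states of level $0$ are absorbing, and $j^\pm$ moves to $(j-1)^\pm$ for $j\ge1$. Put
$$
w_0=H/2,\qquad w_j=\min\{2\gamma,1\}^{j-1}H/2\quad(j\ge1).
$$
The reward at $j^\pm$ is $\pm r_j$, where $r_0=r_1=1/2$ and
$$
r_j=w_j-\gamma w_{j-1}=\min\{\gamma,1-\gamma\}\,w_{j-1}\in(0,1/2]\qquad(j\ge2).
$$
Then $v^*(j^\pm)=\pm w_j$.

*The run.* We show that the functions
$$
v_t(j^\pm)=\begin{cases}\pm w_j,&j\le t,\\0,&j>t\end{cases}\qquad(0\le t\le N)\tag{2}
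$$
begin a run. In round $t\ge1$, let $p_t$ agree with $p$ at levels $j\le t$. For $j>t$, put $\beta_{jt}=r_j/(\gamma w_t)$. This lies in $(0,1]$ because $r_j\le\gamma w_{j-1}\le\gamma w_t$. Let $p_t$ send $j^\pm$ to $t^\mp$ with probability $(1+\beta_{jt})/2$, and to $t^\pm$ otherwise.

In each altered row, both the true and the modelled successors have level at least $t$. All of $v_0,\dots,v_{t-1}$ vanish there. So $p_t\in\mathcal M_{t-1}$, and $p_t$ is feasible for every memory.

One backup of $v_{t-1}$ gives the true values at levels $j\le t$, and later backups keep them. Every row of $p_t$ leads to these levels. So the second and all later backups give $j^\pm$, for $j>t$, the value $\pm(r_j-\gamma\beta_{jt}w_t)=0$. This proves (2) for every $n\ge2$, including $n=\infty$.

For $\gamma\le1/2$ and $N=t+1$, we get $\|v_t-v^*\|=w_{t+1}=\frac12(2\gamma)^tH$. This proves Proposition 1.

*The decision.* For $\gamma\ge1/2$, we have $w_j=H/2$ and $\beta_{jt}=\beta:=(1-\gamma)/\gamma$ throughout. Give the existing states two identical actions. Add a state $c$ with reward $0$ and $v_0(c)=0$, whose actions $+$ and $-$ lead to $N^+$ and $N^-$. Model these two rows as if they belonged to states $(N+1)^+$ and $(N+1)^-$.

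No row leads to $c$, so the argument above is unchanged. In the last backup of round $t\le N$, action $\pm$ receives the value $\mp\gamma\beta H/2$, while its true value is $\pm\gamma H/2$. Thus $\pi_t$ takes action $-$ and loses $\gamma H$. For $t<N$, the error of $v_t$ at level $N$ is $H/2$. ∎

**Proof of Remark 1.** Keep the same $v_0$, and suppose that $v_0,\dots,v_{t-1}$ vanish on the set $U$ of states at levels $t,\dots,N$. In the rows at levels above $t$ and at $c$, move all the true mass on $U$ to $\{t^+,t^-\}$. Leave all other probabilities unchanged. Any split between $t^+$ and $t^-$ gives a model in $\mathcal M_{t-1}$. At $c$, use the same proportions as before.

Define $v_t$ to be zero at levels above $t$ and to satisfy the model's Bellman equation at the other states. By contraction, this function is unique and continuous in the environment. It agrees with (2) when there is no perturbation.

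For each row at a level above $t$, choose the split that makes its action value zero. This is one linear equation. Without perturbation, its coefficient is nonzero and its solution is $(1+\beta)/2\in(0,1)$, so a valid solution exists nearby. Then $v_t$ is the fixed point of the model. The strict rankings of the actions at $c$ also persist nearby, and only $N$ rounds are involved. ∎

**Proof of Proposition 3.** Necessity follows from Lemma 1, the contraction property, and the fact that all functions take values in $[0,H]$.

For sufficiency, let $d$ be admissible and consider the polytope
$$
X=\{x\in[0,H]^I:\ |x_i-x_j|\le d(i,j)\text{ for all }i,j\}.
$$
The states are the vertices of $X$, there is one action, and $f_i(x)=x_i$. The point $d(j,\cdot)$ lies in $X$, and linear functions attain their maxima at vertices. Hence $\|f_i-f_j\|=d(i,j)$. It remains to define the reward and the rows at each state $x$.

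*Reward.* Put $r(x)=\max\{0,\ \max_{i\in I'}x_i-\gamma H\}$, which lies in $[0,1]$. Since $d\le\gamma H$ on $I'$, we have $r(x)\le\min_{i\in I'}x_i$. So the numbers $q_i=(x_i-r(x))/\gamma$, for $i\in I'$, lie in $[0,H]$. Admissibility gives $|q_i-q_{i'}|\le\rho_d(i,i')$.

*An auxiliary graph.* Take one copy of $I$ for each model label, and one more copy, labelled $\circ$, for the environment. Within each copy, join $i$ and $j$ by an edge of length $d(i,j)$. For $j\in W_m$, join $(m,j)$ and $(\circ,j)$ by an edge of length zero. Let $\operatorname{dist}$ be the path distance, possibly infinite, and let $z_i=(m(i),u(i))$.

We claim that $\operatorname{dist}(z_i,z_{i'})\ge\rho_d(i,i')$. By the triangle inequality, any path is at least as long as the $d$-distance between the labels of its endpoints. This settles the case $m(i)=m(i')$. Otherwise, a path from $z_i$ to $z_{i'}$ first leaves copy $m(i)$ at some $j\in W_{m(i)}$ and last enters copy $m(i')$ at some $j'\in W_{m(i')}$. Its three pieces have lengths at least $d(u(i),j)$, $d(j,j')$ and $d(j',u(i'))$.

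*Rows.* On the vertices of the graph, define
$$
\varphi(z)=\min\Big\{H,\ \min_{i\in I'}\big[q_i+\operatorname{dist}(z,z_i)\big]\Big\}.
$$
This function takes values in $[0,H]$ and changes along each edge by at most the length of that edge. By the claim, $\varphi(z_i)=q_i$. So the vectors $y=\varphi(\circ,\cdot)$ and $y^m=\varphi(m,\cdot)$ lie in $X$, and $y^m_j=y_j$ for $j\in W_m$.

Let $p(\cdot|x)$ and $p_m(\cdot|x)$ be distributions on the vertices of $X$ with means $y$ and $y^m$. For $j\in W_m$ we have $p_mf_j(x)=y^m_j=y_j=pf_j(x)$. For $i\in I'$ we have $\mathcal T_{m(i)}f_{u(i)}(x)=r(x)+\gamma q_i=f_i(x)$. This is a realization. ∎

**Proof of Proposition 4.** Write $\lambda=\gamma_k$, $\ell=\lfloor(k+1)/2\rfloor$ and $h=k+1-\ell$. Define
$$
\omega_m=\frac{\lambda+(1-2\lambda)\lambda^{1-m}}{1-\lambda}\qquad(m\ge1).
$$
This sequence is increasing and convex, and it satisfies
$$
\omega_1=1,\qquad\omega_m=\lambda(1+\omega_{m+1}),\qquad\omega_{k+1}=\omega_\ell+\omega_h.\tag{3}
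$$
The last identity is a rearrangement of (1). By convexity,
$$
\omega_j+\omega_{k+1-j}\ge\omega_{k+1}\qquad(1\le j\le k).\tag{4}
$$
Taking $j=1$ gives $\omega_k\le\lambda(2+\omega_k)$, and so $\omega_k<2$.

*(a)* Write $d(t,t')=\|v_t-v_{t'}\|$, and let $t\ge k+1$. For $1\le m<k$, both $p_t$ and $p_{t-m}$ are fitted to $v_{t-m-1}$. Lemma 1 gives
$$
d(t,t-m)\le\gamma\,[\,d(t,t-m-1)+d(t-m,t-m-1)\,].
$$
Also $p_t$ is fitted to $v_{t-\ell}$, and $p_{t-k}$ is fitted to $v_{t-k-1}=v_{t-\ell-h}$. So
$$
d(t,t-k)\le\gamma\,[\,d(t,t-\ell)+d(t-\ell,t-\ell-h)+d(t-k,t-k-1)\,].
$$
For $t\ge1$, let
$$
Z_t=\sup\{d(s,s-m)/\omega_m:\ s\ge t,\ 1\le m\le\min(k,s)\}.
$$
This is nonincreasing and at most $H$. By (3), the two inequalities give, for $t\ge k+1$ and $1\le m\le k$,
$$
d(t,t-m)\le\gamma(1+\omega_{m+1})Z_{t-k}=(\gamma/\lambda)\,\omega_mZ_{t-k}.
$$
Hence $Z_t\le(\gamma/\lambda)Z_{t-k}$, and $Z_t\le H(\gamma/\lambda)^{\lfloor(t-1)/k\rfloor}$.

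By Lemma 1, $\|\mathcal Tv_t-v_t\|=\|\mathcal Tv_t-\mathcal T_tv_t\|\le2\gamma\,d(t,t-1)$. Since $\gamma<1/2$, we conclude that $\|v_t-v^*\|\le2\gamma HZ_t\le2Z_t$.

*(b)* Use the scheme with $I=I'=J=\mathbb Z/2k\mathbb Z$, $m(t)=u(t)=t$, and $W_t=\{t-1,\dots,t-k\}$. Let $|\cdot|_\circ\in\{0,\dots,k\}$ denote cyclic distance from $0$. Set $\omega_0=0$ and
$$
d(t,t')=\frac{\gamma H}{\omega_k}\,\omega_{|t-t'|_\circ}.
$$
The nonzero distances are within a factor of two of each other, so $d$ is a metric. It is bounded by $\gamma H$.

Any two distinct labels can be written as $t$ and $t-m$ with $1\le m\le k$. By (3) and $\gamma\ge\lambda$, admissibility follows once we show
$$
\omega_j+\omega_{j'}+\omega_{|m+j'-j|_\circ}\ge1+\omega_{m+1}\qquad(1\le j,j'\le k).
$$
The integer $m+j'-j$ lies strictly between $-2k$ and $2k$, so the third term vanishes only if $j=m+j'$. There are three cases.

1. If $j=m+j'$, then $\omega_j\ge\omega_{m+1}$ and $\omega_{j'}\ge1$.
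2. If $j\ne m+j'$ and $m<k$, the left side is at least $3$, and $\omega_{m+1}\le\omega_k<2$.
3. If $m=k$, the third index is $k-|j-j'|$. By symmetry assume $j\ge j'$. That index is then at least $k+1-j$, and (4) applies.

Proposition 3 gives a realization, and $v_t=f_{t\bmod2k}$ is a periodic run with $\|v_t-v_{t+k}\|=\gamma H$.

It remains to make the policies suboptimal. No $v_t$ equals $v^*$, since otherwise $v_{t+1}=v^*$ too. For each residue $t$, pick a state $s_t$ with $v_t(s_t)\ne v^*(s_t)$, and let $b_t$ be the midpoint of these two values. Give the old states two identical actions, and add a state $c_t$. Its first action copies the reward and the true and modelled rows of $s_t$. Its second action pays $(1-\gamma)b_t$ and leads to a new absorbing state with that same reward. All models represent the second action and the absorbing state correctly.

The old values and the equivalence constraints are unaffected. Extend each $v_t$, including $v_0$, as the optimal value function of the model with label $t\bmod 2k$. The distances between the $v_t$ do not change. Model $p_t$ and the environment rank the two actions at $c_t$ in opposite orders, so $\pi_t$ is suboptimal. ∎

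For the last entry of the table, (1) gives $1-2\gamma_k\le2^{-k}$ when $k\ge3$. Hence $(2\gamma_k)^{k+1}\to1$, and (1) then gives $1-2\gamma_k=(1+o(1))2^{-k-1}$.

**Proof of Proposition 5.** Let $\alpha_i(x)=1+x+\dots+x^{i-1}$, with $\alpha_0=0$. Then
$$
R_n(x)=x\big(\alpha_n(x)+\alpha_{n-1}(x)\big)=(1+x)\alpha_n(x)-1.
$$
Put $e_t=\|\mathcal Tv_t-v_t\|$. Since $\mathcal T_tv_{t-1}=\mathcal Tv_{t-1}$, contraction gives $\|\mathcal T_t^iv_{t-1}-v_{t-1}\|\le\alpha_i(\gamma)e_{t-1}$. Apply Lemma 1 with $g=g'=v_{t-1}$ to $\mathcal Tv_t$ and $v_t=\mathcal T_t(\mathcal T_t^{n-1}v_{t-1})$. It gives $e_t\le R_n(\gamma)e_{t-1}$. The first claim follows from $e_0\le H$ and $\|v_t-v^*\|\le He_t$.

Now suppose $R_n(\gamma)\ge1$. Choose $\lambda\in(0,\gamma]$ with $R_n(\lambda)=1$ and write $\alpha_i=\alpha_i(\lambda)$, so that $(1+\lambda)\alpha_n=2$.

Take function labels $(m,i)$ for $m\in\{1,2\}$ and $1\le i\le n$, with the conventions $(1,0)=(2,n)$ and $(2,0)=(1,n)$. Label $(m,i)$ has model $m$ and input $(m,i-1)$, and $W_m=\{(m,0)\}$. Place $(1,i)$ at $\alpha_i$ and $(2,i)$ at $\alpha_n-\alpha_i$ on the real line, and let $d$ be the distance between positions.

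For two labels with the same model,
$$
d=|\alpha_i-\alpha_{i'}|=\lambda|\alpha_{i-1}-\alpha_{i'-1}|=\lambda\rho_d.
$$
For two labels with different models, using $\alpha_n<2$,
$$
d=\alpha_i+\alpha_{i'}-\alpha_n=\lambda(\alpha_{i-1}+\alpha_n+\alpha_{i'-1})=\lambda\rho_d.
$$
So $(\gamma H/\alpha_n)\,d$ is admissible. Proposition 3 gives a run that alternates between $f_{(2,n)}$ and $f_{(1,n)}$, which are at distance $\gamma H$. ∎

**Proof of Proposition 6.**

*(a)* We use two standard inequalities. If $q^\circ$ minimizes $\mathrm{KL}(\cdot\|\hat q)$ over a convex set of distributions, with a finite minimum, then every $q$ in that set satisfies $\mathrm{KL}(q\|\hat q)\ge\mathrm{KL}(q\|q^\circ)+\mathrm{KL}(q^\circ\|\hat q)$ [2]. Pinsker's inequality bounds total variation distance by $\sqrt{\mathrm{KL}/2}$.

Fix a row $(s,a)$ and omit it from the notation. The feasible sets are nested and contain $p$, so the first inequality telescopes to $\sum_t\mathrm{KL}(p_{t+1}\|p_t)\le\Lambda$. If $\delta_t$ is the total variation distance between $p_{t+1}$ and $p_t$, then $\sum_t\delta_t^2\le\Lambda/2$.

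Fix $\tau\ge0$ and let $\tau<t\le\tau+L$. We can write $p_{t+1}-p_t=\delta_t(\mu-\nu)$ with distributions $\mu\sim_\tau\nu$. Since $v_t\in F_\tau$,
$$
(p-p_t)v_t=(p_{t+1}-p_t)v_t\le\delta_tD_\tau .
$$
Therefore $v_t(s)\ge r(s,a)+\gamma\,pv_t(s,a)-\gamma\delta_tD_\tau$.

Let $\bar v$ be the average of $v_{\tau+1},\dots,v_{\tau+L}$, and put $\eta=D_\tau\sqrt{\Lambda/(2L)}$. Average the last inequality, apply Cauchy–Schwarz, and maximize over $a$. This gives
$$
\mathcal T\bar v\le\bar v+\eta .
$$
Every $\tilde p\in\mathcal M_{\tau+L}$ has $\tilde{\mathcal T}\bar v=\mathcal T\bar v$, so its operator preserves the closed set $\{f:f\le\bar v+H\eta\}$. Put $\sigma=\tau+L+1$. This set contains the fixed point $v_\sigma$, and hence all of $F_\sigma$.

Lemma 2 also gives $\|f'-v_t\|\le\gamma D_\tau$ for $f'\in F_\sigma$ and $\tau<t\le\tau+L$. Thus $\|f'-\bar v\|\le\gamma D_\tau$. For $\mu\sim_\sigma\nu$ and $f,f'\in F_\sigma$, we obtain
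$$
\mu f-\nu f'=\mu(f-\bar v)+\nu(\bar v-f')\le H\eta+\gamma D_\tau\le\Big(1-\frac1{2H}\Big)D_\tau,
$$
where the last step uses $L\ge2H^4\Lambda$. So $D_{\tau+L+1}\le(1-\frac1{2H})D_\tau$. The claim follows from $D_0\le H$ and $\|v_t-v^*\|\le\gamma D_{t-1}$.

*(b)* Use the environment, the shifted units and the function $v_0$ from the proof of Proposition 2. Again treat the rows of $c$ as level $N+1$. Now $\beta=(1-\gamma)/\gamma<1$.

Let $\hat p$ agree with $p$ at levels $0$ and $1$. For $2\le j\le N+1$, let the reference row of $j^+$ put mass

- $\beta(1-\beta)^{i-1}$ on $i^-$, for $1\le i\le j-2$;
- $(1-\beta)^{j-2}(1+\beta)/2$ on $(j-1)^-$;
- $(1-\beta)^{j-1}/2$ on the true successor $(j-1)^+$.

The row of $j^-$ is the mirror image. The smallest mass on a true successor is $(1-\beta)^N/2$, which gives the stated $\Lambda$.

Assume that (2) holds before round $t\le N$, and consider the row of $j^+$ for $j\ge2$. The selected row is supported within the reference row, and it is fitted to $v_{t-1}$ for every memory $k$.

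If $j\le t$, the required mean of $v_{t-1}$ is $H/2$. Within the support, only the point mass on $(j-1)^+$ achieves this. So the selected row is the true one.

If $j>t$, the required mean is $0$. On the support, $v_{t-1}$ is negative at levels below $t$ and zero elsewhere. The feasible rows are therefore exactly those supported on levels at least $t$, where all earlier functions vanish too. The minimizer is the reference row conditioned on these levels. For $t<j-1$, it puts mass $\beta$ on $t^-$ and the rest on higher levels. For $t=j-1$, it puts mass $(1+\beta)/2$ on $t^-$ and the rest on $t^+$.

In both cases the function $v_t$ of (2) has mean $-\beta H/2$ under this row. For $t<j\le N$, its backup at $j^+$ is therefore $1/2-\gamma\beta H/2=0$, and likewise at $j^-$. So (2), extended by $v_t(c)=\gamma\beta H/2$, is the fixed point of $\mathcal T_t$. The action values at $c$ are those found in the proof of Proposition 2, and both conclusions follow. ∎

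### A.2 An example with four states

The threshold $\gamma_1=1/3$ is attained by a small instance. Take $\gamma=1/3$, one action, and states $A,B,C,D$ with rewards $(1,0,1,0)$. From $A$ and $B$ the environment moves uniformly to $\{C,D\}$. From $C$ and $D$ it moves uniformly to $\{A,B\}$. Let
$$
v=(1,\ 0,\ \tfrac32,\ \tfrac12),\qquad v'=(\tfrac32,\ \tfrac12,\ 1,\ 0).
$$
The deterministic model that sends $A,B$ to $A$ and $C,D$ to $D$ is value equivalent on $v$, and its value function is $v'$. The deterministic model that sends $A,B$ to $B$ and $C,D$ to $C$ is value equivalent on $v'$, and its value function is $v$. An agent with memory one can alternate between these two models forever, with zero value-equivalence loss in every round.
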